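\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Deciding Finite Cost in Minimax Linear Control of Positive Systems Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax control of a positive system with linear cost and homogeneous constraints has a sparse linear optimal policy whenever its value is finite. We prove that deciding whether the value is finite is NP-complete, even for stable banded plants. Approximating a finite value within an exponential factor is NP-hard, and checking whether a given solution of the Bellman equation is the value is coNP-complete. The hardness comes from inputs that raise one state while lowering another. If one of the players has only $\kappa$ such inputs, the problem can be solved exactly in time $2^{\kappa}$ times a polynomial. Under the strong exponential time hypothesis, the base $2$ is optimal, and no algorithm replaces $N$ value iterations on every instance by time $N^{1-\alpha}$ times a polynomial, for any $\alpha>0$. A DC power network illustrates both the tractable and the hard case.
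\end{abstract}

\section{Introduction}

\subsection{Motivation}

Positive systems are attractive in large-scale control because design problems that are difficult in general often reduce to linear programs. Examples are $L_1$-gain synthesis \cite{Briat} and optimal control with linear cost and homogeneous input constraints \cite{Rantzer,LiRantzer}. Gurpegui, Tegling and Rantzer \cite{GTR} added an adversary whose action is both bounded by the state and priced in the cost. They showed that the Bellman equation reduces to a piecewise linear equation for a single vector, and that a sparse linear policy is optimal among all policies. A continuous-time theory is developed in \cite{GJTR}. In \cite{GTR} the equation is solved by value iteration. The authors conclude that the class scales to large systems, and they ask for faster methods such as policy iteration.

In this paper, we determine the computational complexity of their problem. It is NP-complete under exactly the assumptions of \cite{GTR}. Unless $\mathrm{P}=\mathrm{NP}$, no form of policy iteration solves it in polynomial time, and no equivalent linear program can be constructed in polynomial time. We also identify the inputs that cause the difficulty, and we give algorithms with matching conditional lower bounds.

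To see why this is unexpected, note that the Bellman operator is monotone and is built from minima, maxima and positive combinations, like that of a turn-based stochastic game. Simple stochastic games belong to $\mathrm{NP}\cap\mathrm{coNP}$ \cite{Condon}, as do their branching versions with positive rewards \cite{EWY}. Turn-based stochastic games can now be decided in quasipolynomial time \cite{OpenAI}, and recent preprints announce polynomial-time algorithms for related games \cite{LXF,Conc}. Chatterjee et al.\ \cite{CLSS} prove NP-hardness for linear equations with minima and nonnegative coefficients. Their reduction searches among solutions with entries of both signs, and it needs only one player. It does not apply here, where the value is the least nonnegative solution and the one-player problems are linear programs. The difference from this literature is the following: \emph{the least nonnegative solution of a monotone Bellman equation is itself NP-hard to compute, although value iteration converges to it monotonically.}

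The proofs use several earlier ideas. For monotone maps given by Boolean circuits, least fixed points are NP-hard to compute because a scalar map can count through all truth assignments \cite{EPRY}. Our task is to produce such a counter from the continuous monotone operations of a positive system. We use repeated folding of an interval, familiar from neural networks \cite{MPCB}, and we carry signed signals as offsets from a common level, a device also used for finite-horizon problems in \cite{BKNPS}. In our construction the common level is itself the counter. One of our two exact algorithms is the strategy iteration of Gawlitza and Seidl \cite{GS}, for which we give a bound in terms of the input structure.

\subsection{Problem Setup}

The problem of \cite{GTR} is
\begin{align}\label{prob}
\inf_{\mu}\,\sup_{w}\;&\sum_{t=0}^{\infty}\left[s^\top x(t)+r^\top u(t)-\gamma^\top w(t)\right]\\
\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t)+Fw(t),\notag\\
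&u(t)=\mu(x(t)),\quad x(0)=x_0\ge0,\quad |u|\le Ex,\quad |w|\le Gx,\notag
\end{align}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$, $w\in\mathbb{R}^l$ and $E,G\ge0$. Throughout, we make the two assumptions of that paper,
\begin{align}
A&\ge|B|E+|F|G,\label{as1}\\
s&\ge E^\top|r|-G^\top|\gamma|.\label{as2}
\end{align}
The first keeps the state nonnegative. The second lets the disturbance make the stage cost nonnegative at any time. The worst-case cost of a policy can therefore be read as the supremum of the partial sums over all horizons and all admissible disturbances.

Define
\begin{align}
T(p)&=s+A^\top p-E^\top|r+B^\top p|+G^\top|F^\top p-\gamma|,\label{T}\\
\cP&=\{p\ge0:\ T(p)\le p\}.\notag
\end{align}
The Bellman equation is $p=T(p)$, and value iteration is $p^{(0)}=0$, $p^{(t+1)}=T(p^{(t)})$. We say that \eqref{prob} has \emph{finite value} if its value is finite for every $x_0\ge0$. This holds exactly when $\cP\neq\emptyset$. The value is then $p^{*\top}x_0$, where $p^*$ is the least element of $\cP$, and the policy
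\begin{equation}\label{policy}
u_i=-\sign(r_i+B_i^\top p)\,E_ix,\qquad i=1,\dots,m,
\end{equation}
is optimal for $p=p^*$. These facts come from \cite{GTR} and are collected in Lemma~\ref{lem:basic} in the Appendix.

\subsection{Notation}

Inequalities, absolute values, minima and maxima of vectors are taken entrywise. We write $B_i,F_i$ for columns, $E_i,G_i$ for rows, $e_j$ for unit vectors and $\one$ for the vector of ones. All data are rational, and $L$ is their total binary length. A column is \emph{mixed} if it has both a positive and a negative entry. The numbers of mixed columns of $B$ and $F$ are $\kappa_B$ and $\kappa_F$, and $\kappa=\min\{\kappa_B,\kappa_F\}$.

\section{MAIN RESULTS}

We first state the hardness theorem, the algorithms and the matching lower bounds, and then give the proofs.

\begin{thm}\label{thm:hard}
Consider \eqref{prob} under \eqref{as1} and \eqref{as2}.
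\begin{enumerate}[(i)]
\item Deciding whether the value is finite is NP-complete.
\item For instances with finite value $J=p^{*\top}x_0$, it is NP-hard to compute a number in $[J,2^nJ]$.
\item Given a rational solution $p\ge0$ of $p=T(p)$, deciding whether $p=p^*$ is coNP-complete.
\end{enumerate}
The hardness statements hold even if all of the following are imposed:
\begin{enumerate}[(a)]
\item $s>0$, $r=0$, and $\gamma\ge0$ has exactly one nonzero entry.
\item Every column of $B$ and $F$ has the form $e_a-e_b$, and every row of $E$ and $G$ has one nonzero entry.
\item For $w=0$, every admissible control drives the state to zero exponentially.
\item The bandwidth of $A$ is bounded by an absolute constant.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:alg}
Suppose that \eqref{as1} and \eqref{as2} hold.
\begin{enumerate}[(i)]
\item One can decide whether the value is finite, and if so compute $p^*$, by solving at most
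\[
\min\left\{(n+2l+1)\,2^{\kappa_F},\ 4(m+1)\,2^{\kappa_B}\right\}
\]
linear programs of size $\poly(L)$. The total time is $2^{\kappa}\poly(L)$, which is polynomial if $B$ or $F$ has no mixed column.
\item Let $\varepsilon=2^{-\nu}$ for an integer $\nu\ge1$. In time $\varepsilon^{-1}\poly(L,\nu)$, one can either conclude that the value is not finite, or find $p\ge0$ with $T(p)\le(1+\varepsilon)p$. If the value is finite, this vector satisfies $p\le p^*$.
\end{enumerate}
\end{thm}

The strong exponential time hypothesis (SETH) \cite{IP} states that for every $\alpha>0$ there is a $d$ such that $d$-SAT on $k$ variables cannot be decided in time $O(2^{(1-\alpha)k})$.

\begin{thm}\label{thm:seth}
Assume SETH and let $0<\alpha<1$. Even for instances satisfying \eqref{as1}, \eqref{as2} and (a)--(c), no algorithm
\begin{enumerate}[(i)]
\item decides whether the value is finite in time $2^{(1-\alpha)m}\poly(L)$, and hence none does so in time $2^{(1-\alpha)\kappa}\poly(L)$;
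\item performs the task of Theorem~\ref{thm:alg}(ii) in time $\varepsilon^{-(1-\alpha)}\poly(L,\nu)$;
\item returns a number in $[J/2,J]$ in time $N^{1-\alpha}\poly(L)$ on all instances with finite value $J=p^{*\top}x_0$. Here $N\ge1$ is the first index at which value iteration achieves this accuracy, that is, $x_0^\top p^{(N)}\ge J/2$.
\end{enumerate}
\end{thm}

\begin{rem}
The cost of a given linear policy is computed by a linear program. Hence Theorem~\ref{thm:hard}(ii) also makes it NP-hard to find the optimal signs in \eqref{policy}. The optimal controller remains sparse and easy to implement once these signs are known.
\end{rem}

\begin{rem}
The single priced channel in (a) cannot be removed unless $\mathrm{NP}=\mathrm{coNP}$, by Proposition~\ref{prop:conp} in the Appendix. By Theorem~\ref{thm:alg}(i), both players need mixed columns unless $\mathrm{P}=\mathrm{NP}$.
\end{rem}

\begin{rem}
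Take $p$ from Theorem~\ref{thm:alg}(ii) and weight the stage cost at time $t$ by $(1+\varepsilon)^{-t-1}$. By \eqref{diss}, the policy \eqref{policy} then has worst-case cost at most $p^\top x_0$. Thus the hardness is a worst-case phenomenon that depends on exponentially long horizons.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:basic}, $p^*$ has binary length $\poly(L)$. An element of $\cP$ certifies a finite value, and an element $p'\le p$ of $\cP$ with $p'\ne p$ certifies $p\ne p^*$. This proves membership in NP and coNP, respectively.

For hardness we construct $T$ one coordinate at a time. A \emph{gate} is a coordinate of one of the forms
\begin{align}
T_j(p)&=s_j+\textstyle\sum_aA_{aj}p_a,\qquad A_{aj}\ge0,\label{g1}\\
T_j(p)&=s_j+\min\{p_a,p_b\},\label{g2}\\
T_j(p)&=s_j+\max\{p_a-\gamma_i/2,\ p_b+\gamma_i/2\},\label{g3}
\end{align}
with $s_j\ge0$ and $a\ne b$. To realize \eqref{g2}, let column $j$ of $A$ be $(e_a+e_b)/2$, and add a control with $B_i=e_a-e_b$, $E_i=e_j^\top/2$ and $r_i=0$. To realize \eqref{g3}, use the same column of $A$, and add a disturbance with $F_i=e_a-e_b$, $G_i=e_j^\top/2$ and price $\gamma_i$. Any list of gates thus defines an instance satisfying \eqref{as1}, \eqref{as2} and (b).

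A \emph{loop} is a list in which each gate $j\ge2$ reads only coordinates with smaller index, and gate $1$ does not read itself. Setting $p_1=c$ and evaluating gates $2,\dots,n$ in order gives a vector $\pi(c)$. We call $f(c)=T_1(\pi(c))$ the \emph{return map}. By Lemma~\ref{lem:loop}, the value is finite exactly when $f(c)\le c$ for some $c\ge0$, and $p_1^*$ is the least such $c$.

\emph{Step 1: Encoding assignments.} Let $\Phi$ be a formula in conjunctive normal form in the variables $X_1,\dots,X_k$, with $d$ literals per clause, repetitions allowed. Put
\[
\theta_1=2^{k+2},\qquad\theta_i=2^{k+1-i}\quad(2\le i\le k),\qquad\Theta_i=\theta_1+\dots+\theta_i,
\]
and let $\Gamma=5\cdot2^k=\Theta_k+2$ and $\eta=1/(2d)$. With unpriced gates, compute
\begin{equation}\label{chain}
\begin{aligned}
y_1^+&=\tfrac32c,&\qquad y_{i+1}^+&=\max\{y_i^+,y_i^-\},\\
y_1^-&=\tfrac12c+2\theta_1,&y_{i+1}^-&=\min\{y_i^+,y_i^-\}+2\theta_{i+1}.
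\end{aligned}
\end{equation}
By induction,
\begin{equation}\label{fold}
y_i^\pm=c+\Theta_i\pm z_i,\qquad\text{where}\quad z_1=\tfrac12c-\theta_1,\quad z_{i+1}=|z_i|-\theta_{i+1}.
\end{equation}
The signals $y_i^\pm$ increase with $c$, while their half-differences $z_i$ oscillate. We say that $c$ \emph{encodes} the assignment in which $X_i$ is true exactly when $z_i>0$.

Given signs $\sigma_1,\dots,\sigma_k$, define backwards $z_k=\sigma_k$ and $z_i=\sigma_i(z_{i+1}+\theta_{i+1})$. Inductively, $z_i$ is an odd integer of sign $\sigma_i$ with $|z_i|<2^{k+1-i}$. These numbers satisfy \eqref{fold} at $\bar c=2(\theta_1+z_1)$. Hence every assignment is encoded by a point $\bar c$ with
\begin{equation}\label{cbar}
6\cdot2^k<\bar c<2\Gamma,\qquad|z_i|\ge1\quad\text{for all }i.
\end{equation}

\emph{Step 2: Testing the formula.} The function $\psi(z)=(1+|z-1|-|z|)/2$ takes values in $[0,1]$. It equals $1$ for $z\le0$ and $0$ for $z\ge1$. With the positive constants $\beta_i=\Gamma-1+\eta-\Theta_i$, compute
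\begin{align*}
\Lambda_i^\pm&=\tfrac12\max\{y_i^\pm,\,y_i^\mp+2\}+\tfrac12\min\{y_i^+,y_i^-\}+\beta_i\\
&=c+\Gamma-1+\eta+\psi(\pm z_i).
\end{align*}
The minima are shared with \eqref{chain}, so only $k$ controls are used. Associate $\Lambda_i^+$ with the literal $X_i$ and $\Lambda_i^-$ with its negation. Average the $d$ signals of each clause and take the maximum over all clauses. The result is
\[
\Omega=c+\Gamma-1+\eta+\chi(c),
\]
where $\chi(c)\le1$ is the largest clause average of the numbers $\psi(\pm z_i)$. If the assignment encoded by $c$ violates a clause, then $\chi(c)=1$. If a point $\bar c$ as in \eqref{cbar} encodes a satisfying assignment, then every clause contains a zero term, so $\chi(\bar c)\le1-2\eta$.

Close the loop with a gate \eqref{g3} of price $2\Gamma$ that reads $\Omega$ and a constant gate of value zero. The return map is
\[
f_0(c)=\max\{c-1+\eta+\chi(c),\ \Gamma\}.
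\]

\emph{Step 3: The restrictions.} To obtain (d), take $d=3$ and repeat \eqref{chain} separately for each clause. At any point of this computation, it suffices to keep $c$, the maximum over earlier clauses, three literal signals, and a bounded number of signals from the current step of \eqref{chain}. Using copy gates $T_j(p)=p_a$, we can therefore arrange the gates in layers of bounded size, each reading only the preceding layer. One further copy gate per layer carries $\Omega$ back to the first layer, where the loop is closed. The map $f_0$ is unchanged. Numbering the states layer by layer makes $A$ block tridiagonal with blocks of bounded size.

To obtain (a), add $\delta=\eta/(2n)$ to every $s_j$. The gates with coefficient $3/2$ read $c$ or a copy of $c$, and all other gates are nonexpansive in the maximum norm. For fixed $c$, no gate output therefore increases by more than $\frac32n\delta$. The new return map $f$ satisfies $f_0\le f\le f_0+\eta$. Together with Step 2 and \eqref{cbar}, this gives $f\ge\Gamma$ and
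\begin{equation}\label{gap}
\begin{aligned}
\Phi\text{ unsatisfiable}&\ \Longrightarrow\ f(c)\ge c+\eta\ \text{ for all }c\ge0,\\
\Phi\text{ satisfiable}&\ \Longrightarrow\ f(\bar c)\le\bar c\ \text{ for some }\bar c\in(0,2\Gamma).
\end{aligned}
\end{equation}

To verify (c), consider the map $p\mapsto A^\top p+E^\top|B^\top p|$. It arises from the gates by deleting the constants and the price, replacing each maximum by a mean, and replacing each minimum by a maximum. Evaluate these gates in order from $p_1=1$. No output exceeds $3/2$, and gate $1$ returns at most $3/4$. Adding a small positive constant to gates $2,\dots,n$ yields a vector $v>0$ with $A^\top v+E^\top|B^\top v|<v$. Thus $v^\top x(t)$ decays geometrically when $w=0$ and $|u|\le Ex$.

\emph{Step 4: Conclusion.} By \eqref{gap} and Lemma~\ref{lem:loop}, the value is finite exactly when $\Phi$ is satisfiable. The construction takes polynomial time, which proves (i).

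For the other statements we cap the loop at a level $R\ge2\Gamma$. Before adding $\delta$, move the priced gate to the end of the list, add a constant gate $R-2\delta$, and let gate $1$ be the minimum of these two. Here $n$ and $\delta$ refer to the enlarged list. Properties (a)--(d) follow as before. The return map is $\min\{f,R\}$, where again $f_0\le f\le f_0+\eta$. The value is now always finite, and
\begin{equation}\label{capgap}
p_1^*<2\Gamma\ \text{ if $\Phi$ is satisfiable},\qquad p_1^*=R\ \text{ otherwise}.
\end{equation}
Taking $x_0=e_1$ and $R=2^{n+1}\Gamma$ proves (ii).

For (iii), take $R=5\Gamma$. We may assume that the all-true assignment violates $\Phi$, since this can be checked first. At $c=R$ we have $z_1>2^k>\theta_2+\dots+\theta_k$, so $R$ encodes that assignment and $f(R)>R$. Hence $p=\pi(R)$ solves the Bellman equation. By \eqref{capgap}, it equals $p^*$ exactly when $\Phi$ is unsatisfiable.
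\end{proof}

\begin{rem}
The Bellman equation can have exponentially many stabilizing solutions. Take $\delta=0$, omit the clauses, and use $\Omega=\min\{y_k^+,y_k^-\}+3$. Then $n=O(k)$ and $f(c)=\max\{c+1-|z_k|,\Gamma\}$. All $2^k$ points $\bar c$ of Step 1 are fixed points, with slope $f'(\bar c)=1-\frac12\sigma_1\cdots\sigma_k$. The Jacobian of $T$ at $\pi(\bar c)$ is the transpose of the closed-loop matrix under the associated control and disturbance. When the slope is $1/2$, this matrix is Schur stable by the argument used for (c). This happens at $2^{k-1}$ of the points.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For (i) we give one algorithm for each bound. All maps below are monotone by Lemma~\ref{lem:basic}. The optimization problems become linear programs when auxiliary variables are introduced for the absolute values.

\emph{The bound in $\kappa_F$.} Let $S\subseteq\{1,\dots,n\}$ and $\tau\in\{-1,1\}^l$. Define $T^{S,\tau}$ from \eqref{T} by replacing each $|F_i^\top p-\gamma_i|$ with $\tau_i(F_i^\top p-\gamma_i)$ and setting the output coordinates outside $S$ to zero. This map is concave, and $T^{S,\tau}(p)\le p$ for $p\in\cP$. Call $(S,\tau)$ \emph{safe} if there is $z\in\mathbb{R}^n$ with $z<T^{S,\tau}(z)$ and $z\le p$ for all $p\in\cP$. We start from $S=\emptyset$ and any $\tau$, which is safe with $z=-\one$.

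For a safe pair, maximize $\one^\top y$ over the nonempty polyhedron $Q=\{y:y\le T^{S,\tau}(y)\}$. We claim that $y\le p$ for all $y\in Q$ and $p\in\cP$. Otherwise, take the largest $\lambda\in[0,1)$ with $z_\lambda=(1-\lambda)z+\lambda y\le p$. Equality holds in some coordinate, whereas concavity and monotonicity give
\[
z_\lambda<T^{S,\tau}(z_\lambda)\le T^{S,\tau}(p)\le p.
\]
This proves the claim. If the program is unbounded, we conclude that $\cP=\emptyset$. Otherwise, let $q$ be a maximizer. The set $Q$ is closed under entrywise maxima and under $T^{S,\tau}$. Hence $q$ is its greatest element, and $q=T^{S,\tau}(q)$.

The first $q$ is zero, and we show below that the vectors $q$ increase. Thus $T(q)\ge T(0)\ge0$, and so $T(q)\ge T^{S,\tau}(q)=q$. If $T(q)=q$, the claim gives $q=p^*$ and we stop. Otherwise, reverse every $\tau_i$ with $\tau_i(F_i^\top q-\gamma_i)<0$, and add to $S$ every $j$ with $T_j(q)>0$. The new map $T'$ satisfies $T'(q)=T(q)$.

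To see that the new pair is safe, take $z'=(1-\lambda)z+\lambda q$ with $\lambda<1$ close to $1$. This vector lies below every element of $\cP$. If $T_j(q)>q_j$, then $T'_j(z')>z'_j$ by continuity. If $T_j(q)=q_j$, then either $j$ remains outside $S$, or $j$ was in $S$ and $G_{ij}=0$ for every reversed $i$. In both cases $T'_j=T_j^{S,\tau}$, and $T'_j(z')>z'_j$ by concavity.

The new polyhedron contains $q$, and hence $T(q)$. So the next maximizer, if it exists, is at least $q$ and differs from $q$. Since the pair determines $q$, no pair is repeated. The set $S$ grows at most $n$ times. If $F_i$ is not mixed, then $F_i^\top q-\gamma_i$ is monotone along the iteration, and $\tau_i$ is reversed at most twice. Between these at most $n+2l$ changes, only $2^{\kappa_F}$ pairs are available. This proves the first bound.

\emph{The bound in $\kappa_B$.} Write $\xi_i(p)=r_i+B_i^\top p$. For each mixed column, choose a sign $\sigma_i$ and replace $|\xi_i|$ by $\sigma_i\xi_i$ in \eqref{T}. Absorbing these terms into $A$ and $s$ gives an instance that satisfies \eqref{as1} and \eqref{as2} and has no mixed control column. The set $\cP$ is the union of the corresponding sets for these $2^{\kappa_B}$ instances, so $p^*$ is the entrywise minimum of their least elements. It therefore suffices to solve the case $\kappa_B=0$ with $4(m+1)$ linear programs. After changing the signs of some pairs $(B_i,r_i)$, we have $B\ge0$, and each $\xi_i$ is nondecreasing.

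We maintain an index set $H$ such that $\xi_i(p^*)\ge0$ for $i\in H$, provided that $p^*$ exists. Initially $H=\{i:r_i\ge0\}$. Obtain $\tilde T$ from $T$ by replacing $|\xi_i|$ with $\xi_i$ for $i\in H$. Obtain $\bar T$ from $\tilde T$ by replacing $|\xi_i|$ with $-\xi_i$ for $i\notin H$. Then $\bar T$ is convex, $T\le\tilde T\le\bar T$ and $\tilde T(p^*)=p^*$. Moreover, $\tilde T=\bar T$ on the downward closed set
\[
Z=\{p:\ \xi_i(p)\le0\text{ for all }i\notin H\},
\]
which contains $0$. Solve
\begin{equation}\label{lp}
t^*=\min\{t\ge0:\ p\ge0,\ p\in Z,\ \bar T(p)\le p+t\one\},
\end{equation}
and let $q$ minimize $\one^\top p$ among the vectors feasible for $t^*$. If $p^*$ exists, then $y=\min\{q,p^*\}$ lies in $Z$ and
\[
\bar T(y)=\tilde T(y)\le\min\{\tilde T(q),\tilde T(p^*)\}\le y+t^*\one.
\]
Hence $y=q$, that is, $q\le p^*$.

If $t^*=0$, then $q\in\cP$, so $q=p^*$ and we stop. If $t^*>0$ and $\xi_i(q)=0$ for some $i\notin H$, we add $i$ to $H$.

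In the remaining case, the constraints $t\ge0$ and $p\in Z$ are inactive at $(q,t^*)$. The optimality conditions for \eqref{lp} give a multiplier $x\ge0$ with $\one^\top x=1$, supported on coordinates where $\bar T_j(q)=q_j+t^*$. They also give subgradients $\tau_i$ of the absolute value at $F_i^\top q-\gamma_i$ such that $Mx\ge x$, where
\[
M=A-\sum_{i\in H}B_iE_i+\sum_{i\notin H}B_iE_i+F\diag(\tau)G\ \ge\ 0.
\]
These conditions are linear in $x$ and $w=\diag(\tau)Gx$, so a third linear program finds $x$ and a suitable $\tau$. The principal submatrix of $M$ on the support of $x$ has spectral radius at least one. By the Perron--Frobenius theorem, there is $v\ge0$ with $\one^\top v=1$ and $M^\top v\ge v$, supported within the support of $x$. A fourth linear program finds such a $v$.

Consider the ray $y(\lambda)=q+\lambda v$, $\lambda\ge0$. Whenever $y(\lambda)\in Z$ and $v_j>0$, the subgradient inequality gives
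\begin{equation}\label{ray}
\tilde T_j(y(\lambda))=\bar T_j(y(\lambda))\ge q_j+t^*+\lambda(M^\top v)_j>y_j(\lambda).
\end{equation}
Suppose that $p^*$ exists, and let $\lambda^*$ be the largest $\lambda$ with $y(\lambda)\le p^*$. For some $j$ with $v_j>0$, we have $y_j(\lambda^*)=p_j^*\ge\tilde T_j(y(\lambda^*))$. By \eqref{ray}, $y(\lambda^*)\notin Z$. Consequently, if the ray never leaves $Z$, we conclude that $\cP=\emptyset$. Otherwise, take an index $i\notin H$ for which $\xi_i$ is the first to reach zero along the ray. This happens before $\lambda^*$, so $\xi_i(p^*)\ge0$ and we add $i$ to $H$.

There are at most $m+1$ rounds. Only $H$ is passed from one round to the next, so all programs have size $\poly(L)$. This proves (i).

\emph{Proof of (ii).} Start from $p=0$. While some $j$ has $T_j(p)>(1+\varepsilon)p_j$, replace $p_j$ by $T_j(p)$ rounded down to $\nu+2$ significant binary digits. This preserves $p\le p^*$ if $p^*$ exists. We may thus stop and conclude that $\cP=\emptyset$ if a coordinate exceeds the bound $2^{\poly(L)}$ from Lemma~\ref{lem:basic}. Each update of a positive coordinate multiplies it by at least $(1+\varepsilon)/(1+\varepsilon/2)\ge1+\varepsilon/3$.

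It remains to bound the positive coordinates from below. If all of them are at least $2^{-b}$ for an integer $b\ge0$, they are multiples of $2^{-b-\nu-1}$. A positive value of $T_j(p)$ is then at least $2^{-b-\nu-\poly(L)}$. A coordinate changes from zero to positive at most $n$ times in total, so all positive coordinates are at least $2^{-\poly(L,\nu)}$. Hence there are at most $\varepsilon^{-1}\poly(L,\nu)$ updates, each of polynomial cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Fix $d$ and use the construction of Theorem~\ref{thm:hard} without the arrangement in layers. After repeated clauses are removed, $n$ and $L$ are polynomial in $k$. We show that each of the three algorithms would decide $d$-SAT in time $2^{(1-\alpha)k}\poly(k)$. Since $\alpha$ does not depend on $d$, this contradicts SETH.

(i) The uncapped loop has $\kappa\le m=k$, and its value is finite exactly when $\Phi$ is satisfiable.

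(ii) Use the uncapped loop, and let $\varepsilon$ be the largest power of two not exceeding $\eta/(6n\Gamma)$. Then $\varepsilon^{-1}=O(dn2^k)$. If $\Phi$ is satisfiable, the algorithm must return a vector with $p_1\le p_1^*<2\Gamma$. We show that this cannot happen if $\Phi$ is unsatisfiable.

Suppose that $p\ge0$, $T(p)\le(1+\varepsilon)p$ and $c=p_1<2\Gamma$. Gates $2,\dots,n$ are unpriced and have nonnegative constants, so $T_j(\lambda y)\ge\lambda T_j(y)$ for $0\le\lambda\le1$. Induction gives $p_j\ge(1+\varepsilon)^{1-j}\pi_j(c)\ge(1-n\varepsilon)\pi_j(c)$. Since $\chi(c)=1$, gate $1$ yields
\[
(1+\varepsilon)c\ge(1-n\varepsilon)(c+\Gamma+\eta)-\Gamma.
\]
Hence $\eta\le\varepsilon c+n\varepsilon(c+\Gamma+\eta)<6n\Gamma\varepsilon$, contrary to the choice of $\varepsilon$.

(iii) Use the capped loop with $R=5\Gamma$ and $x_0=e_1$. By \eqref{capgap}, a number in $[J/2,J]$ is below $2\Gamma$ exactly when $\Phi$ is satisfiable. In that case, Lemma~\ref{lem:loop} gives $p_1^{(n)}\ge\Gamma\ge J/2$, so $N\le n$. Otherwise, Lemma~\ref{lem:loop} and \eqref{gap} give $p_1^{(tn)}\ge\min\{t\eta,R\}$, so $N\le nR/\eta=50\,dn2^k$.
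\end{proof}

\section{Example: Injections and transfers in a DC power network}

Consider $n$ buses with voltages $x$, diagonal capacitance matrix $C$ and conductance Laplacian $\mathcal{L}$. With time step $h$, the dynamics are
\begin{equation}\label{dc}
x(t+1)=\left[I-hC^{-1}\mathcal{L}\right]x(t)+hC^{-1}D_uu(t)+hC^{-1}D_ww(t).
\end{equation}
A column $e_a$ of $D_u$ or $D_w$ is an \emph{injection} of current at bus $a$. A column $e_a-e_b$ is a \emph{transfer} of current from bus $b$ to bus $a$. The voltage control example of \cite{GTR} has $D_u=D_w=I$.

\begin{cor}
Consider \eqref{prob} for the network \eqref{dc}, under \eqref{as1} and \eqref{as2}. If one of the players has only injections, then finiteness can be decided, and $p^*$ computed, in polynomial time. If both players have injections and transfers, deciding finiteness is NP-complete, even for networks of bounded degree with unit capacitances and unit line resistances.
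\end{cor}

\begin{proof}
In the first case $\kappa=0$, and Theorem~\ref{thm:alg}(i) applies. For the second, take a banded instance from the proof of Theorem~\ref{thm:hard}(i). Its matrix $A$ has zero diagonal and entries at most $3/2$. Connect buses $a$ and $j$ whenever $A_{aj}+A_{ja}>0$. Let $W$ be the adjacency matrix and $\Delta=\diag(W\one)$, so that $\mathcal{L}=\Delta-W$. Choose $C=I$, $h=1/(1+2\max_j\Delta_{jj})$, $D_u=[B\ \ I]$ and $D_w=[F\ \ I]$. As bounds and weights, take
\[
\widehat E=\begin{bmatrix}E/2\\W+(I-A)/2\end{bmatrix},\quad
\widehat G=\begin{bmatrix}G/2\\\Delta\end{bmatrix},\quad
\widehat s=\frac h2s,\quad\widehat r=0,\quad
\widehat\gamma=\begin{bmatrix}h\gamma\\0\end{bmatrix}.
\]
The bounds are nonnegative, and \eqref{as2} is immediate. The right-hand side of \eqref{as1} for the network is at most $h(W+I/2+\Delta)\le I-h\mathcal{L}$, so \eqref{as1} holds too. For $p\ge0$, substitution in \eqref{T} gives the Bellman operator
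\[
\widehat T(p)=p+\frac h2\left(T(p)-p\right).
\]
The two instances therefore have the same set $\cP$.
\end{proof}

In particular, the example of \cite{GTR} is solved exactly by at most $3n+1$ linear programs, for any topology and any admissible bounds and weights.

\section{CONCLUSIONS}

A linear value function and a sparse linear optimal policy do not make minimax control of positive systems computationally easy. The problem is NP-complete when both players can move mass between states and a single disturbance channel has a price. It is solvable in polynomial time when either player lacks mixed inputs. Between these cases, the running time $2^{\kappa}\poly(L)$ has the best possible base under SETH. Under the same hypothesis, the iteration count of value iteration cannot be improved by a power in the worst case.

The hard instances are ill-conditioned, and Theorem~\ref{thm:alg}(ii) shows that a small discount removes this obstacle. A remaining question is which network structures permit exact polynomial-time synthesis when both players have transfers. Radial networks with one state per bus are a natural first case.

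\section{Appendix}

The first lemma is essentially the main theorem of \cite{GTR}, together with a bound on the size of the solution.

\begin{lem}\label{lem:basic}
Suppose that \eqref{as1} and \eqref{as2} hold. Then $T(0)\ge0$ and $T$ is monotone on $\mathbb{R}^n$. It remains monotone if some absolute values in \eqref{T} are replaced by plus or minus their arguments. The value of \eqref{prob} is finite if and only if $\cP\ne\emptyset$. In that case, $p^{(t)}$ increases to the least element $p^*$ of $\cP$. This vector solves $p=T(p)$ and has binary length $\poly(L)$. The value is $p^{*\top}x_0$, and \eqref{policy} with $p=p^*$ attains it.
\end{lem}

\begin{proof}
Condition \eqref{as2} says that $T(0)\ge0$. For $p\le p'$, the triangle inequality gives
\[
T(p')-T(p)\ge\left(A-|B|E-|F|G\right)^\top(p'-p)\ge0,
\]
and the same estimate holds after the replacements. Hence $p^{(t)}$ increases and stays below every element of $\cP$. If it is bounded, its limit is a fixed point and is the least element of $\cP$.

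Let $g$ denote the stage cost. For any $p$, the policy \eqref{policy} ensures
\begin{equation}\label{diss}
g(x,u,w)+p^\top(Ax+Bu+Fw)\le T(p)^\top x
\end{equation}
for all admissible $w$. For $p\in\cP$, summation bounds every partial sum of the cost by $p^\top x_0$. Conversely, the disturbance $w_i=\sign(F_i^\top p-\gamma_i)G_ix$ reverses the inequality \eqref{diss} for all admissible $u$. Using it with $p=p^{(t-1)},\dots,p^{(0)}$ in turn forces a cost of at least $x_0^\top p^{(t)}$ in $t$ steps. This proves the statements about the value.

Finally, replace each $|r_i+B_i^\top p|$ by plus or minus its argument, with the sign that is correct at $p^*$. The conditions $p\ge0$ and $T(p)\le p$ then define a polyhedron that lies in $\cP$ and contains $p^*$. Thus $p^*$ is the unique minimizer of $\one^\top p$ over it. This is a linear program of size $\poly(L)$, so $p^*$ has binary length $\poly(L)$ \cite{Schrijver}.
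\end{proof}

\begin{lem}\label{lem:loop}
For a loop with return map $f$, the value is finite if and only if $f(c)\le c$ for some $c\ge0$. In that case, $p_1^*$ is the least such $c$ and $p^*=\pi(p_1^*)$. Moreover, value iteration always satisfies $p_1^{(t+n)}\ge f(p_1^{(t)})$.
\end{lem}

\begin{proof}
If $c\ge0$ and $f(c)\le c$, then $\pi(c)\in\cP$. If $p\in\cP$, induction over the gates gives $p\ge\pi(p_1)$, and so $f(p_1)\le T_1(p)\le p_1$. The first two statements follow from Lemma~\ref{lem:basic}. For the last, put $c=p_1^{(t)}$. Since the iterates increase, induction on $j$ shows that $p_j^{(t')}\ge\pi_j(c)$ for all $t'\ge t+j-1$. One more iteration gives $p_1^{(t+n)}\ge f(c)$.
\end{proof}

The last statement is the counterpart of the $\mathrm{NP}\cap\mathrm{coNP}$ bound for positive rewards in \cite{EWY}.

\begin{prop}\label{prop:conp}
For instances satisfying \eqref{as1} and $s>E^\top|r|+G^\top|\gamma|$, deciding whether the value is finite is in $\mathrm{NP}\cap\mathrm{coNP}$.
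\end{prop}

\begin{proof}
Let $T^\infty$ be the map \eqref{T} with $s$, $r$ and $\gamma$ set to zero. It is monotone and positively homogeneous, and $T-T^\infty$ is bounded and strictly positive. We claim that $\cP=\emptyset$ if and only if some $v\ge0$ with $\one^\top v=1$ satisfies $T^\infty(v)\ge v$.

Suppose that such a $v$ and some $p\in\cP$ both exist. Take the largest $\lambda$ with $\lambda v\le p$. Then $p\ge T(p)>T^\infty(\lambda v)\ge\lambda v$, which contradicts maximality.

Conversely, let $\cP=\emptyset$. For every $\delta>0$, Brouwer's theorem gives $v$ in the unit simplex with $T^\infty(v)+\delta\one=\lambda v$. Here $\lambda>1$, since otherwise a large multiple of $v$ would lie in $\cP$. A limit point as $\delta\to0$ proves the claim.

Once the signs of $B^\top v$ and $F^\top v$ are fixed, the conditions on $v$ are linear. Hence $v$ can be chosen with binary length $\poly(L)$, and it certifies that the value is not finite. Membership in NP was shown in Theorem~\ref{thm:hard}.
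\end{proof}

\begin{thebibliography}{99}

\bibitem{Briat} C. Briat, ``Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, no. 17, 2013.

\bibitem{Rantzer} A. Rantzer, ``Explicit solution to Bellman equation for positive systems with linear cost,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.

\bibitem{LiRantzer} Y. Li and A. Rantzer, ``Exact dynamic programming for positive systems with linear optimal cost,'' arXiv:2306.02072, 2023.

\bibitem{GTR} A. Gurpegui, E. Tegling, and A. Rantzer, ``Minimax linear optimal control of positive systems,'' arXiv:2312.04990, 2023.

\bibitem{GJTR} A. Gurpegui, M. Jeeninga, E. Tegling, and A. Rantzer, ``Minimax linear regulator problems for positive systems,'' arXiv:2411.04809, 2024.

\bibitem{Condon} A. Condon, ``The complexity of stochastic games,'' \emph{Information and Computation}, vol. 96, no. 2, 1992.

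\bibitem{EWY} K. Etessami, D. Wojtczak, and M. Yannakakis, ``Recursive stochastic games with positive rewards,'' in \emph{Proc. ICALP}, 2008.

\bibitem{OpenAI} OpenAI, ``Turn-based stochastic mean-payoff games in deterministic quasipolynomial time,'' preprint, github.com/openai/math, October 2026.

\bibitem{LXF} T. Lu, H. Xiao, and Q. Fang, ``A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions,'' arXiv:2611.35463, 2026.

\bibitem{Conc} ``Approximating the values of concurrent stochastic games in polynomial time,'' arXiv:2612.28612, 2026.

\bibitem{CLSS} K. Chatterjee, R. Luo, R. Saona, and J. Svoboda, ``Linear equations with min and max operators: Computational complexity,'' in \emph{Proc. AAAI}, 2025, arXiv:2412.12228.

\bibitem{EPRY} K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis, ``Tarski's theorem, supermodular games, and the complexity of equilibria,'' in \emph{Proc. ITCS}, 2020.

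\bibitem{MPCB} G. Mont\'ufar, R. Pascanu, K. Cho, and Y. Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{BKNPS} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez, and M. Shirmohammadi, ``On the complexity of value iteration,'' in \emph{Proc. ICALP}, 2019.

\bibitem{GS} T. M. Gawlitza and H. Seidl, ``Solving systems of rational equations through strategy iteration,'' \emph{ACM Trans. Program. Lang. Syst.}, vol. 33, no. 3, 2011.

\bibitem{IP} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol. 62, no. 2, 2001.

\bibitem{Schrijver} A. Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}
\end{document}
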